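# Selection of Weak Signals in High Dimensional Gaussian Regressions with Episodic Parameter Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chudik, Pesaran and Sharifvaghefi show that One Covariate at a Time Multiple Testing (OCMT) selects signals whose average effect is of order $T^{-\vartheta}$ with $\vartheta<1/2$. They leave aside weak signals, which enter the regression only rarely. This paper determines how rare a signal can be and still be selected. Covariates and errors are Gaussian and i.i.d. over time, the number of signals is fixed, the number of covariates $N$ is polynomial in $T$, and each coefficient is a constant plus rare Markov episodes.

Take a signal with no constant part whose episodes start with probability $\epsilon$, continue with probability $\rho$, and have standardized size $b$. Let $\alpha>1$ solve $\rho^{2\alpha}+\alpha(\alpha-1)b^2=1$. If $\alpha>2$ and the covariates are independent, no rule improves on the OCMT rate $(\ln N/T)^{1/2}$. If $\alpha<2$, the boundary is $\mathcal KT\epsilon^\alpha=\ln N$, and we give a formula for $\mathcal K$. Below it, with independent covariates, every rule fails with probability tending to one. Above it, a second stage applied to the post-OCMT residuals succeeds without knowing $(b,\rho,\epsilon)$, under conditions on pseudo-signals and hidden signals like those of the original paper.

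## 1 Introduction

Some predictors matter only from time to time. Farmer et al. (2023) report that stock return predictability is concentrated in short pockets, and Markov switching (Hamilton, 1989) is a standard way to model such episodes. When the candidate predictors are many, one must also decide which of them ever matters.

Chudik, Pesaran and Sharifvaghefi (2023), hereafter CPS, study variable selection under parameter instability with the OCMT procedure of Chudik et al. (2018). They classify a signal by the order $T^{-\vartheta}$ of its time-averaged coefficient, and prove that OCMT retains the signals with $\vartheta<1/2$ and discards the noise variables. Signals with $\vartheta\ge1/2$ are called weak. CPS describe them as entering the model rarely, and exclude them from the theory. The same scale appears in the recent boosting variant of Kapetanios et al. (2026), whose single-signal result requires a coefficient that dominates $(\ln N/T)^{1/2}$.

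This paper asks how far the restriction $\vartheta<1/2$ can be relaxed by any method. We use a Gaussian model with a fixed number of signals, in which a weak signal is switched on and off by a hidden Markov chain. With independent covariates, the critical exponent is

$$\vartheta^*=\max\{1/2,\,1/\alpha\},\qquad \rho^{2\alpha}+\alpha(\alpha-1)b^2=1,\quad\alpha>1. \tag{1}$$

Here $b$ is the coefficient during an episode, in units of the error standard deviation, and $1/(1-\rho)$ is the mean length of an episode. So the CPS boundary cannot be improved when $\rho^4+2b^2\le1$, and can be improved by a power of $T$ otherwise.

In the second case we locate the boundary including its constant. Theorem 1 is the lower bound, and it allows the rule to know every parameter. Theorem 2 attains it with unknown parameters, correlated covariates, and other signals whose episodes may be far more frequent. It keeps the CPS conditions on pseudo-signals and on hidden signals. We also show that, when stable signals are present, looking at one covariate at a time can lower the exponent itself.

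The closest statistical work is on sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Cai et al. (2011) and Cai and Wu (2014) show that independent contamination of fixed size can be detectable at frequencies below $T^{-1/2}$. The limit $\rho\to0$ of (1) is a boundary of their type. Kou and Walther (2022) treat signals that occur in blocks. These papers test a global null. Our problem has random, hidden episode lengths, and selection requires error probabilities of order $1/N$ in the presence of other unstable signals. Carrasco et al. (2014) derive optimal tests against Markov switching for small shifts, whereas our shifts are fixed and rare.

The index $\alpha$ is the tail index of Kesten (1973) and Goldie (1991). Our likelihood ratio is a product of random $2\times2$ matrices. For independent matrices of this kind, Derrida and Hilhorst (1983) predicted a singular term governed by that index. Genovese et al. (2017) proved the prediction for an index below one, and Havret (2019) obtained bounds for larger indices. Proposition 1 gives the exact first-order behaviour of our product for $1<\alpha<2$ under the switching model, where the factors are dependent. To our knowledge, that result and the selection boundary are new.

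Section 2 describes the model and Section 3 the procedure. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the theory supplement that follows.

**Notations:** $C$ and $c$ are positive constants that may depend on the fixed parameters and may change between occurrences. We write $a_T\sim b_T$ if $a_T/b_T\to1$, and $\|X\|_\gamma=(\mathbb E|X|^\gamma)^{1/\gamma}$. An interval $I$ is a non-empty set of consecutive dates, and $|I|$ is its length.

## 2 Model specification under episodic instability

The target variable is generated by

$$y_t=\sum_{i=1}^k\beta_{it}x_{it}+u_t,\qquad \beta_{it}=\beta_i+\sigma b_is_{it},\qquad t=1,\dots,T, \tag{2}$$

where $\sigma^2=\mathbb Eu_t^2$. The unobserved state $s_{it}\in\{0,1\}$ is a stationary Markov chain with

$$\Pr(s_{it}=1\mid s_{i,t-1}=0)=\epsilon_i,\qquad \Pr(s_{it}=1\mid s_{i,t-1}=1)=\rho_i .$$

An *episode* is a run of ones. The stationary probability of state one is $\bar\epsilon_i=\epsilon_i/(1-\rho_i+\epsilon_i)$. With $\sigma_{ij}=\mathbb E(x_{it}x_{jt})$, the average marginal and net effects are

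$$\bar\beta_i=\beta_i+\sigma b_i\bar\epsilon_i,\qquad \bar\theta_i=\sum_{j\le k}\sigma_{ij}\bar\beta_j .$$

Thus $\beta_i=0$ and $\epsilon_i=T^{-\vartheta}$ give a signal with CPS exponent $\vartheta$.

The $k$ signals belong to an active set of $N$ covariates. Any other covariate is a *pseudo-signal* if it is correlated with some signal, and a *noise variable* otherwise. A covariate correlated only with a weak signal is therefore a pseudo-signal here, although CPS would count it as noise. As in CPS, $\mathcal A_0$ is the event that all signals and no noise variables are selected.

We next define the constants attached to a pair $(b,\rho)$ with $b\neq0$ and $0<\rho<1$. For independent standard normal $x$ and $v$, put

$$L=\exp(bxv-b^2x^2/2),\qquad A=\rho L .$$

Then $\mathbb EA^\gamma=\rho^\gamma[1-\gamma(\gamma-1)b^2]^{-1/2}$ whenever the bracket is positive. Hence $\mathbb EA^\alpha=1$ is the equation in (1). By convexity it has a unique root $\alpha>1$, and $\alpha<2$ if and only if $\rho^4+2b^2>1$. Also $\mathbb EA^{\alpha'}<\infty$ for some $\alpha'>\alpha$.

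Let $A_1,A_2,\dots$ be independent copies of $A$, and set

$$V=\sum_{j\ge1}A_1\cdots A_j,\qquad H=\mathbb E[(1+V)^\alpha-V^\alpha],\qquad m=\mathbb E(A^\alpha\ln A)=\ln\rho+\frac{(2\alpha-1)b^2}{2\rho^{2\alpha}} .$$

For $\alpha<2$ define $\mathcal K=\mathcal K_0J$, where

$$\mathcal K_0=\frac{H^2}{\alpha m}\Big(\frac{1-\rho}{\rho}\Big)^{\alpha},\qquad J=\int_0^\infty\frac{\ln(1+w)}{w^{\alpha}}\,dw=\frac{\Gamma(\alpha-1)\Gamma(2-\alpha)}{\alpha-1}. \tag{3}$$

We write $\alpha_i$ and $\mathcal K_i$ for the values at $(b_i,\rho_i)$.

## 3 Episodic instability and a second stage for OCMT

A weak signal has of the order of $T\epsilon$ episodes, and almost all are too short to notice. When $\alpha<2$, the usable evidence comes from the roughly $T\epsilon^\alpha$ episodes that fit unusually well for unusually long. The procedure searches for these block by block. It must also avoid crediting a noise variable with a block that is unusual because some signal is active.

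Let $\bar k$ be a fixed upper bound on $k$. Put $n=\lceil(\ln T)^3\rceil$ and $h=(\ln T)^{1/3}$, and split the sample into $M_T=\lfloor T/n\rfloor$ consecutive blocks $B$ of length $n$. Let $\Omega$ be the set of $\omega=(b,a,\zeta,R)$ with $R\ge1$ whose coordinates are multiples of $n^{-2}$ in $[-n,n]$. Write

$$f_R(w)=\min(w,R)\,1\{w>1/R\},\qquad \hat\sigma_{ij}=T^{-1}\textstyle\sum_tx_{it}x_{jt}.$$

**The two-stage procedure**

1. Run OCMT. That is, select $x_i$ if its $t$-ratio in the regression of $y$ on $x_i$ alone exceeds $c_p(N,\delta)=\Phi^{-1}(1-p/(2N^\delta))$ in absolute value, for fixed $p\in(0,1)$ and $\delta>1$. Regress $y$ on the selected covariates. Let $\hat v_t$ be the residuals divided by their root mean square.

2. For each covariate, block and $\omega\in\Omega$, compute
$$\hat W_{iB}(\omega)=e^{-\zeta}\sum_{I\subseteq B}\exp\Big\{\sum_{t\in I}\big(bx_{it}\hat v_t-b^2x_{it}^2/2-a\big)\Big\}. \tag{4}$$

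3. Say that $x_j$ *flags* $B$ if $|\sum_{t\in I}x_{jt}\hat v_t|>h\sqrt{|I|}$ for some interval $I\subseteq B$. Compute
$$G_i(\omega)=\min_{\mathcal V}\sum_{B\text{ flagged by no }j\in\mathcal V}\ln\big[1+f_R(\hat W_{iB}(\omega))\big].$$
The minimum is over sets $\mathcal V$ of at most $\bar k$ covariates, each with $|\hat\sigma_{ij}|\le1/n$.

4. Add $x_i$ to the selected set if, for some $\omega\in\Omega$,
$$G_i(\omega)>c_T(\omega):=\ln N+\sqrt{\ln N}+(1+1/n)M_T\Psi(\omega).$$
Here $\Psi(\omega)=\mathbb Ef_R(e^{1/n}W(\omega))$, and $W(\omega)$ is (4) evaluated at $2n$ independent standard normal variables.

The critical values involve no unknown parameter.

## 4 Asymptotic results

### 4.1 Assumptions

**Assumption 1 (Gaussian design).** The covariate vectors are i.i.d. $\mathcal N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{ij})$ has unit diagonal. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. Also $\ln N/\ln T\to\kappa\in(0,\infty)$.

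**Assumption 2 (Rare episodes).** The quantities $k$, $\sigma>0$, $(\beta_i,b_i)\ne(0,0)$ and $\rho_i\in(0,1)$ are fixed. The chains are independent of one another, of the covariates and of the errors. For some $c_0>0$, $\max_i\epsilon_i\le T^{-c_0}$.

**Assumption 3 (First stage).**

(a) The number of pseudo-signals is $O(T^d)$ for some $d<1/2$.

(b) The covariance matrix of the signals and pseudo-signals has smallest eigenvalue bounded away from zero.

(c) Each signal is *visible*, meaning $|\bar\theta_i|(T/\ln N)^{1/2}\to\infty$, or *weak*, meaning $\beta_i=0$ and $\epsilon_i=O((\ln N/T)^{1/2})$.

Assumptions 1 and 2 are more restrictive than those of CPS. Some such restriction is needed for an exact boundary, since $\alpha$ depends on the whole distribution of $L$. Conditional on the chains, the coefficients are bounded deterministic paths of the kind CPS allow. Parts (a) and (b) of Assumption 3 are their conditions for the post-OCMT regression. Part (c) plays the role of their assumption of no hidden signals.

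### 4.2 A lower bound for all selection rules

Let $x_t$ and $e_t$ be independent standard normal sequences. Let $P_1$ be the law of $(x_t,v_t)_{t\le T}$ when $v_t=bs_tx_t+e_t$, for a chain with parameters $(\epsilon,\rho)$. Let $P_0$ be the law when $v_t=e_t$. Denote the expectations by $\mathbb E_1$ and $\mathbb E_0$, and put $\Lambda_T=dP_1/dP_0$.

**Proposition 1.** *Suppose $\alpha<2$, $\epsilon\le T^{-c_0}$ and $T\epsilon^\alpha\to\infty$. Then*
$$\frac{\ln\Lambda_T}{\mathcal KT\epsilon^\alpha}\to1\quad\text{in }L^1(P_1).$$

The squared noncentrality of the OCMT $t$-ratio is only of order $T\epsilon^2$. So when $\alpha<2$, that statistic uses a vanishing share of the information.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\boldsymbol\Sigma=\mathbf I_N$. Consider a signal with no constant part and parameters $(b,\rho,\epsilon)$. Let its position $j^*$ be uniform over the $N-k+1$ positions not held by the other signals. Let $\hat{\mathcal S}$ be any selection rule, which may know all the parameters and the other signals. Suppose one of the following holds.*

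*(i) $\alpha<2$ and $\ell:=\limsup\mathcal KT\epsilon^\alpha/\ln N<1$.*

*(ii) $\alpha>2$ and $T\epsilon^2=o(\ln N)$, or $\alpha=2$ and $T(\epsilon\ln T)^2=o(\ln N)$. In this case put $\ell=0$.*

*Then, for every $0<\chi<1-\ell$,*
$$\Pr\big(j^*\in\hat{\mathcal S}\ \text{and}\ |\hat{\mathcal S}|\le N^\chi\big)\to0 .$$
*In particular, $\Pr(\mathcal A_0)\to0$.*

Below the boundary, a rule can retain the signal only by retaining polynomially many noise variables. Part (ii) shows that no procedure extends the CPS selection theorem to all signals with $\vartheta=1/2$.

### 4.3 Variable selection consistency

**Theorem 2.** *Let Assumptions 1–3 hold. With probability tending to one, the two-stage procedure selects no noise variable, selects every visible signal, and selects every weak signal for which*
$$\alpha_i<2\quad\text{and}\quad\liminf\frac{\mathcal K_iT\epsilon_i^{\alpha_i}}{\ln N}>1. \tag{5}$$
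*Hence $\Pr(\mathcal A_0)\to1$ if every signal that is not visible satisfies (5).*

**Remark 1.** The constants in the two theorems agree. To first order there is no cost for not knowing the parameters, and none for the episodes of the other signals.

**Corollary 1.** *Let Assumptions 1–3 hold with $\boldsymbol\Sigma=\mathbf I_N$. Consider a signal with no constant part and $\epsilon=T^{-\vartheta}$. If $\vartheta<\vartheta^*$, the two-stage procedure selects it, and no noise variable, with probability tending to one. If $\vartheta>\vartheta^*$, every rule fails in the sense of Theorem 1. For $1/2\le\vartheta<1$, the condition $\vartheta<\vartheta^*$ is equivalent to*
$$b^2>\frac{\vartheta^2}{1-\vartheta}\big(1-\rho^{2/\vartheta}\big).$$

Some values of $\vartheta^*$ follow.

| Mean episode length | 2 | 10 | 20 |
|---|---|---|---|
| $b=0.5$ | 0.50 | 0.59 | 0.72 |
| $b=1$ | 0.64 | 0.84 | 0.91 |

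**Corollary 2.** *In the setting of Theorem 1, suppose the other signals have constant coefficients $\beta_j$. Consider rules whose decision on each $x_i$ is an arbitrary function of $(x_{it},y_t)_{t\le T}$ alone. For these rules Theorem 1 holds with $b$ replaced by $b\,(1+\sum_j\beta_j^2/\sigma^2)^{-1/2}$.*

**Remark 2.** Take $b=1$, $\rho=1/2$ and $\sum_j\beta_j^2=3\sigma^2$. No one-at-a-time rule, linear or not and with any weighting of the observations, goes beyond $\vartheta=1/2$. The two-stage procedure works up to $\vartheta^*\approx0.64$.

## 5 Concluding remarks

The average effect of a signal does not determine whether it can be selected. In the Gaussian model studied here, the CPS boundary is the true limit when episodes are small and short. When $\rho^4+2b^2>1$, the limit on the entry probability falls to $(\ln N/(\mathcal KT))^{1/\alpha}$, and this limit can be attained adaptively.

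The second stage is a theoretical benchmark. Its grid is large, step 3 searches over subsets, and we make no claim about its finite-sample performance. Its critical values rely on Gaussian, homoskedastic data. At $\alpha=2$ we determine the exponent of the boundary but not its logarithmic factor.

---

# Theory Supplement

Section S-1 proves the theorems, the proposition and the corollaries. Section S-2 contains the main lemmas, and Section S-3 the tail estimates on which they rest.

**Additional notations.** Put
$$v_t=\Big(y_t-\sum_{j\le k}\beta_jx_{jt}\Big)\Big/\sigma=g_t+u_t/\sigma,\qquad g_t=\sum_{j\le k}b_js_{jt}x_{jt}.$$
Let $W_{iB}(\omega)$ be (4) with $v_t$ in place of $\hat v_t$, and let $D_T=\mathbb E_1\ln\Lambda_T$. Define
$$\psi(w)=(1+w)\ln(1+w)-w,\qquad \nu(dw)=\alpha w^{-\alpha-1}dw\ \text{ on }(0,\infty).$$
Since $\psi'(w)=\ln(1+w)$, monotone convergence gives, for $\alpha<2$,
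$$\int\psi(f_R)\,d\nu\ \uparrow\ \int\psi\,d\nu=J\qquad(R\to\infty). \tag{S.1}$$

## S-1 Proof of the Theorems

### Proof of Theorem 1

Reveal the coefficient paths of the other signals and subtract their contribution from $y$. This leaves a one-signal model with $N'=N-k+1$ covariates. Let $P^{(j)}$ be its law when $j^*=j$, and $P^{(0)}$ its law with no signal. Under $P^{(j)}$, the ratio $dP^{(j)}/dP^{(0)}$ is distributed as $\Lambda_T$ under $P_1$.

Let $E_j=\{j\in\hat{\mathcal S},\,|\hat{\mathcal S}|\le N^\chi\}$, so that $\sum_jP^{(0)}(E_j)\le N^\chi$. For $\ell<\ell'<1-\chi$,
$$\frac1{N'}\sum_jP^{(j)}(E_j)\le P_1(\ln\Lambda_T>\ell'\ln N)+\frac{N^{\ell'+\chi}}{N'} .$$
The last term vanishes. For the first we may pass to subsequences.

In case (i), assume that $\mathcal KT\epsilon^\alpha/\ln N$ converges. If the limit is positive, it is below $\ell'$, and Proposition 1 finishes the proof.

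If the limit is zero, or in case (ii), then $D_T=o(\ln N)$. This follows from Lemma 2 when $\epsilon\ge1/T$. When $\epsilon<1/T$, convexity of relative entropy gives $D_T\le T\bar\epsilon b^2/2=O(1)$. Finally,
$$\mathbb E_1(\ln\Lambda_T)_-=\mathbb E_0[\Lambda_T(\ln\Lambda_T)_-]\le1, \tag{S.2}$$
so Markov's inequality bounds the first term by $(D_T+1)/(\ell'\ln N)\to0$. ∎

### Proof of Theorem 2

Let $\mathcal E$ be the event in Lemma 4. On $\mathcal E$, step 1 selects all visible signals and no noise variable. Moreover, for large $T$ and all $i,j,B,\omega$ and $I\subseteq B$,
$$|\ln\hat W_{iB}(\omega)-\ln W_{iB}(\omega)|\le1/n,\qquad \Big|\sum_{t\in I}x_{jt}(\hat v_t-v_t)\Big|\le1. \tag{S.3}$$

*Noise variables.* Call $B$ *quiet* if $|\sum_{t\in I}x_{jt}v_t|\le2h\sqrt{|I|}$ for all $j\le k$ and $I\subseteq B$. Let $x_i$ be a noise variable. On $\mathcal E$, the set of signals is an admissible $\mathcal V$. Since $f_R$ is nondecreasing, (S.3) gives
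$$G_i(\omega)\le\sum_B\ln(1+F_B),\qquad F_B=f_R(e^{1/n}W_{iB}(\omega))\,1\{B\text{ quiet}\}.$$

Condition on the chains $s$, which makes the blocks independent. Suppose the signals with $b_j\ne0$ have $q_B$ episodes meeting $B$, with lengths $l_1,\dots,l_{q_B}$ inside $B$. Take as reference the law under which $v$ is standard normal and independent of the covariates. The true law of the block has density
$$\exp\Big\{\sum_{t\in B}g_tv_t-\frac12\sum_{t\in B}g_t^2\Big\}$$
with respect to it. On a quiet block, $\sum_{t\in B}g_tv_t\le Ch\sum_r\sqrt{l_r}$.

Under the reference law, $(g_t)$ is independent of $(x_{it},v_t)$, and
$$\mathbb E\exp\Big\{-\frac12\sum_{t\in B}g_t^2\Big\}=\prod_{t\in B}(1+\operatorname{Var}g_t)^{-1/2}\le\exp\Big\{-c\sum_rl_r\Big\}.$$
The inequality holds because at least $\sum_rl_r/k$ dates have an active signal, and $\operatorname{Var}g_t\ge c$ at those dates by Assumption 3(b). Since $Ch\sqrt l-cl=O(h^2)$ uniformly in $l$,
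$$\mathbb E(F_B\mid s)\le e^{Ch^2q_B}\Psi(\omega).$$

Each chain is active at the first date of $B$ with probability $O(T^{-c_0})$. At each later date it starts an episode with conditional probability at most $T^{-c_0}$. As $h^2=o(\ln T)$,
$$\mathbb Ee^{Ch^2q_B}\le(1+CT^{-c_0}e^{Ch^2})^{kn}=1+O(T^{-c_0/2}).$$
Markov's inequality applied to $\sum_B(e^{Ch^2q_B}-1)$ shows that $\sum_Be^{Ch^2q_B}\le(1+1/n)M_T$ with probability tending to one. This event does not depend on $i$ or $\omega$. On it,
$$\Pr\Big(\sum_B\ln(1+F_B)>c_T(\omega)\,\Big|\,s\Big)\le\exp\Big\{\sum_B\mathbb E(F_B\mid s)-c_T(\omega)\Big\}\le\frac{e^{-\sqrt{\ln N}}}{N}.$$
Since $|\Omega|=O(n^{12})$, a union bound over $i$ and $\omega$ excludes all noise variables.

*Weak signals.* Let signal $i$ satisfy (5), and drop the subscript from its parameters. For a small fixed $\eta>0$, define $\epsilon_*\le\epsilon$ by $\mathcal KT\epsilon_*^\alpha=(1+\eta)\ln N$. Let $\mu$ and $W_B$ be as in Lemma 3, so that $\mu=(1+\eta)\ln N/J$. By (S.1), fix an integer $R\ge2$ with
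$$(1+\eta)\int\psi(f_R)\,d\nu>J. \tag{S.4}$$

Let $\omega$ be the grid point nearest to $(b,-\ln\rho,-\ln[\epsilon_*(1-\rho)/\rho],R)$. If $|x_{it}|,|v_t|\le\ln T$ throughout $B$, then
$$|\ln W_{iB}(\omega)-\ln W_B|\le C(\ln T)^2/n\to0 .$$
Under $P_0$ this proviso fails with probability at most $4ne^{-(\ln T)^2/2}$. Lemma 3(a) therefore gives
$$c_T(\omega)\le\ln N+\mu\int f_R\,d\nu+o(\ln N). \tag{S.5}$$
On $\mathcal E$ we also have $\hat W_{iB}(\omega)\ge a_TW_B$ for all $B$, for a deterministic sequence $a_T\to1$.

Let $\mathcal B$ consist of the first $\lceil C\ln N\rceil$ blocks that are clean, in the sense of Lemma 3, and have $a_TW_B>1/R$. If there are fewer, take them all. Each contributes at least $\ln(1+1/R)$ to the sum below. So, for $C$ large enough, Lemma 3(b) gives
$$\sum_{B\in\mathcal B}\ln[1+f_R(a_TW_B)]\ge\mu\int(1+f_R)\ln(1+f_R)\,d\nu-o_p(\ln N). \tag{S.6}$$

It remains to show that step 3 removes few of these blocks. Condition on $x_i$, $u$ and the chains. This fixes $\mathcal B$ and the values of $v_t$ on its blocks. Write $x_{jt}=\sigma_{ij}x_{it}+\xi_{jt}$. The $\xi_{jt}$ are i.i.d. normal over $t$, have variance at most one, and are independent of the conditioning variables.

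On $\mathcal E$, an admissible $j$ has $|\sigma_{ij}|\le2/n$. On a clean block this gives
$$\Big|\sigma_{ij}\sum_{t\in I}x_{it}v_t\Big|\le2\sqrt{|I|}\,\ln T\sqrt{h/n}=o(\sqrt{|I|}).$$
So $j$ can flag $B\in\mathcal B$ only if $|\sum_{t\in I}\xi_{jt}v_t|>h\sqrt{|I|}/2$ for some $I\subseteq B$. Since $v_t^2\le h$, these events have conditional probability at most $2n^2e^{-h/8}$, and they are independent across blocks.

For $r=\lceil18\ln N/h\rceil$, at least $r$ of them occur with probability at most
$$(2|\mathcal B|n^2e^{-h/8})^r\le e^{-hr/9}\le N^{-2}.$$
A union bound over $j$ shows that, with probability tending to one, every admissible $\mathcal V$ removes at most $\bar kr\ln(1+R)=o(\ln N)$ from the sum in (S.6). Together with (S.5), this gives
$$G_i(\omega)-c_T(\omega)\ge\mu\int\psi(f_R)\,d\nu-\ln N-o_p(\ln N).$$
By (S.4), the right side is positive with probability tending to one. There are at most $k$ weak signals, so the proof is complete. ∎

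### Proof of Proposition 1

The hypotheses imply $\epsilon\ge1/T$ for large $T$. Apply Lemma 3 with $k=1$, $\epsilon_*=\epsilon$ and $a_T=1$, and put
$$G=\sum_B\ln[1+f_R(W_B)]-M_T\mathbb E_0f_R(W_B).$$
Under $P_1$, that lemma gives $G\ge\mu[\int\psi(f_R)\,d\nu-o_p(1)]$.

The blocks are independent under $P_0$, so $\mathbb E_1(e^G/\Lambda_T)=\mathbb E_0e^G\le1$. Hence $\ln\Lambda_T\ge G-O_p(1)$. Letting $R\to\infty$ in (S.1), the variable $X_T=(\ln\Lambda_T)_+/(\mu J)$ satisfies $X_T\ge1-o_p(1)$. Thus $\mathbb E_1(1-X_T)_+\to0$.

Lemma 2 and (S.2) give $\mathbb E_1X_T\le1+o(1)$. Therefore $\mathbb E_1|X_T-1|\to0$. The negative part of $\ln\Lambda_T$ is negligible by (S.2), and $\mu J=\mathcal KT\epsilon^\alpha$. ∎

### Proof of the corollaries

In Corollary 1, the signal is visible if $\vartheta<1/2$. It is weak and satisfies (5) if $1/2\le\vartheta<1/\alpha$. If $\vartheta>\vartheta^*$, Theorem 1 applies with $\ell=0$. For $\gamma>1$, the inequality $\gamma>\alpha$ is equivalent to $\rho^{2\gamma}+\gamma(\gamma-1)b^2>1$. Setting $\gamma=1/\vartheta$ gives the displayed condition.

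In Corollary 2, the decisions on the remaining $N-k+1$ covariates do not use the stable signals. They therefore form a selection rule in a one-signal model with i.i.d. Gaussian errors of variance $\sigma^2+\sum_j\beta_j^2$. Apply Theorem 1 to that model. ∎

## S-2 Main lemmas

In Lemmas 1 and 2, $1/T\le\epsilon\le T^{-c_0}$ and $T$ is large. We write $L_t=\exp(bx_tv_t-b^2x_t^2/2)$ and $A_t=\rho L_t$. Let $\pi_t$ be the conditional probability that $s_t=1$ given the observations before $t$.

**Lemma 1.** *Uniformly in $t$, $\mathbb E_1\pi_t^\alpha\le C(\epsilon\ln T)^\alpha$ if $\alpha\le2$, and $\mathbb E_1\pi_t^2\le C\epsilon^2$ if $\alpha>2$.*

**Proof.** Let $\gamma=\min(\alpha,2)$ and $r=\lceil\ln T/\ln(1/\rho)\rceil$, so that $\rho^r\le\epsilon$. Extend the stationary process to negative dates. Let $\tilde\pi$ be the probability that $s_t=1$ given all earlier observations and $s_{t-r}$. By Jensen's inequality it suffices to bound $\mathbb E_1\tilde\pi^\gamma$.

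First,
$$\mathbb E_1(\tilde\pi^\gamma;\,s_{t-r}=1)\le\Pr(s_{t-r}=s_t=1)\le\bar\epsilon(\bar\epsilon+\rho^r)\le C\epsilon^2 .$$

Given $s_{t-r}=0$, start the unnormalized filter at $(w^0,w^1)=(1-\epsilon,\epsilon)$ on date $t-r+1$, and iterate
$$w^0_{j+1}=(1-\epsilon)w_j^0+(1-\rho)L_jw_j^1,\qquad w^1_{j+1}=\epsilon w_j^0+A_jw_j^1 .$$
Then $\tilde\pi=w_t^1/(w_t^0+w_t^1)$. The denominator is the likelihood ratio of the intervening observations, and it is at least $(1-\epsilon)^r\ge1/2$. So
$$\mathbb E_1(\tilde\pi^\gamma\mid s_{t-r}=0)\le2\,\mathbb E_0(w_t^1)^\gamma .$$

Under $P_0$, $L_j$ is independent of $(w_j^0,w_j^1)$, and $\|A\|_\gamma\le1$. Since $2r^2\epsilon/\rho\le1$, Minkowski's inequality and induction on $j$ give
$$\|w_j^0\|_\gamma\le2,\qquad\|w_j^1\|_\gamma\le2\epsilon\sum_{l=0}^{r-1}\|A\|_\gamma^l .$$
The sum equals $r$ if $\alpha\le2$. It is bounded if $\alpha>2$, because then $\|A\|_2<1$. ∎

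**Lemma 2.** *If $\alpha<2$, then $D_T\le(1+o(1))\mathcal KT\epsilon^\alpha$. If $\alpha=2$, then $D_T\le CT(\epsilon\ln T)^2$. If $\alpha>2$, then $D_T\le CT\epsilon^2$.*

**Proof.** Given the past, observation $t$ has likelihood ratio $1+\pi_t(L_t-1)$. If $\alpha\ge2$, then $\mathbb E_0L_t^2<\infty$. The chain rule and the $\chi^2$ bound on relative entropy give $D_T\le C\sum_t\mathbb E_1\pi_t^2$, and Lemma 1 applies.

Now let $\alpha<2$. Extend the sample to $\lceil T/n\rceil$ complete blocks, which can only increase $D_T$. Fix a block, label its dates $1,\dots,n$, and let $\pi$ be the value of $\pi_t$ at its first date. Let $\Lambda$ be the likelihood ratio of the block given the past. By the chain rule, it suffices to show that, uniformly over blocks,
$$\mathbb E_1\mathbb E_0\,\psi(\Lambda-1)\le(1+o(1))\mathcal Kn\epsilon^\alpha .$$
Here $\mathbb E_0$ averages over the block and $\mathbb E_1$ over $\pi$.

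Expand $\Lambda$ as a sum over state paths. In the notation of Section S-3,
$$1-\pi-n\epsilon\le\Lambda\le1+W+Y_1+Y_2+Y_3,$$
where
$$W=\epsilon\frac{1-\rho}{\rho}Z_n,\qquad Y_1=\epsilon U_n,\qquad Y_2=\frac{\pi V_n}{\rho}.$$
The term $W$ covers the paths with one episode. The terms $Y_1$ and $Y_2$ supply the extra weight when that episode touches the last or the first date. The term $Y_3$ is the sum over paths with $q\ge2$ episodes.

There are at most $n^{2q}$ paths with $q$ episodes. Each contributes at most $(\pi+\epsilon)\epsilon^{q-1}\rho^{-q}$ times a product of distinct $A_t$, and such a product has $\alpha$-norm one under $P_0$. Hence
$$\|Y_3\|_\alpha\le(\pi+\epsilon)\sum_{q\ge2}\epsilon^{q-1}(n^2/\rho)^q\le\pi+\epsilon .$$

We have $\psi(w)\le w^2$ on $[-1,0]$, and $\psi$ is nonnegative, increasing and convex on $[0,\infty)$. So, for fixed $\eta\in(0,1)$,
$$\psi(\Lambda-1)\le(\pi+n\epsilon)^2+\psi\Big(\frac W{1-\eta}\Big)+\sum_{l=1}^3\psi\Big(\frac{3Y_l}\eta\Big).$$
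For $w\ge0$, $\psi(w)\le Cw^\alpha$. By Lemma 5 and $J<\infty$, for every $a>0$,
$$\mathbb E\psi(aV)=\int_0^\infty\ln(1+w)\Pr(aV>w)\,dw\le Ca^\alpha .$$
The three $Y_l$ terms therefore have $\mathbb E_0$-mean at most $C_\eta(\pi+\epsilon)^\alpha$. By Lemma 1, they and $(\pi+n\epsilon)^2$ contribute
$$O\big((\epsilon\ln T)^\alpha+n^2\epsilon^2\big)=o(n\epsilon^\alpha).$$

The remaining term is
$$\mathbb E_0\psi\Big(\frac W{1-\eta}\Big)=\int_0^\infty\ln(1+w)\,P_0\big(W>(1-\eta)w\big)\,dw .$$
The range $w\le\epsilon n^6$ contributes at most $\epsilon^2n^{12}=o(n\epsilon^\alpha)$. On the rest, Lemma 6(a) bounds the probability by $C_\eta n\epsilon^\alpha w^{-\alpha}$. Lemma 6(b) and dominated convergence show that the integral is asymptotic to $(1-\eta)^{-\alpha}\mathcal K_0Jn\epsilon^\alpha$. Let $\eta\downarrow0$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, let signal $i$ have parameters $(b,\rho,\epsilon)$ with $\alpha<2$. Let $\epsilon_*\le\epsilon$ satisfy $\mu:=\mathcal K_0T\epsilon_*^\alpha\to\infty$, and put*
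$$W_B=\epsilon_*\frac{1-\rho}{\rho}\sum_{I\subseteq B}\prod_{t\in I}\rho\exp(bx_{it}v_t-b^2x_{it}^2/2).$$
*Call $B$ clean if every other chain is zero on $B$ and $\max_{t\in B}v_t^2\le h$. For fixed $R>1$ and deterministic $a_T\to1$:*

*(a) $M_T\mathbb E_0f_R(a_TW_B)=\mu[\int f_R\,d\nu+o(1)]$, where under $P_0$ the $x_{it}$ and $v_t$ are independent standard normal.*

*(b) Under model (2),*
$$\sum_{B\text{ clean}}\ln[1+f_R(a_TW_B)]\ge\mu\Big[\int(1+f_R)\ln(1+f_R)\,d\nu-o_p(1)\Big].$$

**Proof.** Lemma 6(b) gives $(M_T/\mu)P_0(a_TW_B>w)\to w^{-\alpha}$ for each $w>0$. Hence
$$(M_T/\mu)\,\mathbb E_0F(a_TW_B)\to\int F\,d\nu \tag{S.7}$$
for every bounded $F$ that vanishes near zero and has finitely many discontinuities. This proves (a).

The restriction $\max_{t\in B}v_t^2\le h$ does not change (S.7). Indeed, Hölder's inequality and $\mathbb EA^{\alpha'}<\infty$ give $\|A\,1\{v^2>h\}\|_\alpha\le Ce^{-ch}$. By Minkowski's inequality, under $P_0$,
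$$\|W_B1\{v_t^2>h\}\|_\alpha\le C\epsilon_*n^2e^{-ch}\qquad(t\in B).$$
So, for fixed $w>0$,
$$P_0\Big(W_B>w,\ \max_{t\in B}v_t^2>h\Big)\le C\epsilon_*^\alpha n^{1+2\alpha}e^{-ch}=o(\mu/M_T).$$

Let $X_B=1\{B\text{ clean}\}\ln[1+f_R(a_TW_B)]$. Let $\mathcal H_B$ be generated by the data and the chains before $B$. Suppose all chains are zero on the date preceding $B$. Then the other chains stay at zero on $B$ with probability $1-o(1)$.

Given that, and counting only paths of chain $i$ with at most one episode, $(x_{it},v_t)_{t\in B}$ has density at least
$$(1-\epsilon)^n(1+W_B)\ge(1-o(1))[1+f_R(a_TW_B)]$$
with respect to $P_0$. By (S.7),
$$\mathbb E(X_B\mid\mathcal H_B)\ge\frac\mu{M_T}\Big[\int(1+f_R)\ln(1+f_R)\,d\nu-o(1)\Big].$$
This applies to a fraction $1-o_p(1)$ of the blocks.

Finally, $0\le X_B\le R$ implies $e^{-\lambda X_B}\le1-\lambda(1-\lambda R)X_B$ for $\lambda>0$. Therefore
$$\mathbb E\exp\Big\{\lambda(1-\lambda R)\sum_B\mathbb E(X_B\mid\mathcal H_B)-\lambda\sum_BX_B\Big\}\le1 .$$
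Taking $\lambda=\mu^{-1/2}$ and applying Markov's inequality proves (b). ∎

**Lemma 4.** *Under Assumptions 1–3 there is $c>0$ such that the following event $\mathcal E$ has probability tending to one. Step 1 selects every visible signal and no noise variable, and*
$$\max_{i,t}|x_{it}|\le\ln T,\quad\max_t|v_t|\le\ln T,\quad\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le1/n,\quad\max_t|\hat v_t-v_t|\le T^{-c}.$$

**Proof.** Gaussian tails give the first two bounds. Bernstein's inequality gives
$$\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|=O_p\big((\ln N/T)^{1/2}\big), \tag{S.8}$$
which implies the third.

The OCMT $t$-ratio is $\sqrt T\,r_i/(1-r_i^2)^{1/2}$, where $r_i$ is the uncentered sample correlation of $x_i$ and $y$. A noise variable is spherically distributed and independent of $y$, so $\Pr(|r_i|>a)\le2e^{-Ta^2/2}$. Since $c_p^2(N,\delta)\sim2\delta\ln N$, it is selected with probability at most $N^{-\delta+o(1)}$. As $\delta>1$, a union bound excludes all noise variables.

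Let $\tilde u_t=y_t-\sum_{j\le k}\bar\beta_jx_{jt}$. The sequence $x_{it}\tilde u_t$ has mean zero and geometrically decaying autocovariances, uniformly in $i$. Hence
$$\mathbb E\Big(T^{-1}\sum_tx_{it}\tilde u_t\Big)^2\le C/T. \tag{S.9}$$
For a signal it follows that $T^{-1}\sum_tx_{it}y_t=\bar\theta_i+O_p(T^{-1/2})$. So every visible signal is selected with probability tending to one.

Let $\tilde k$ be the number of signals and pseudo-signals. By (S.8) and Assumption 3(a,b), the smallest eigenvalue of their sample second moment matrix is bounded away from zero with probability tending to one. The same then holds for every principal submatrix.

Any omitted signal is weak, so it has $\beta_j=0$ and $\bar\beta_j=O((\ln N/T)^{1/2})$. Set $\bar\beta_j=0$ for pseudo-signals. By (S.9), the least squares coefficients are within $O_p((\tilde k\ln N/T)^{1/2})$ of the corresponding $\bar\beta_j$ in Euclidean norm. The residuals $\hat u_t$ therefore satisfy
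$$\max_t|\hat u_t-\sigma v_t|=O_p\big(\tilde k\ln T\,(\ln N/T)^{1/2}+T^{-c_0}\ln T\big)=O_p(T^{-c}).$$
Also $T^{-1}\sum_tv_t^2=1+O_p(T^{-c})$, because $\mathbb Eg_t^2=O(T^{-c_0})$. Standardizing and reducing $c$ gives the last bound. ∎

## S-3 Supplementary lemmas

Let $A_t$ be independent copies of $A$, and define
$$V_t=\sum_{j=1}^tA_1\cdots A_j,\qquad U_t=A_t(1+U_{t-1}),\quad U_0=0,\qquad Z_n=\sum_{t=1}^nU_t=\sum_{1\le i\le j\le n}A_i\cdots A_j .$$
Then $U_t$ has the law of $V_t$, and $V_t\uparrow V$.

**Lemma 5.** *$H$ is finite, and $x^\alpha\Pr(V>x)\to H/(\alpha m)$ as $x\to\infty$.*

**Proof.** We use the Kesten–Goldie theorem (Goldie, 1991, Theorem 4.1). Suppose $A,B>0$, $\ln A$ is non-arithmetic, $\mathbb EA^\alpha=1$, and $\mathbb E(A^\alpha\ln^+A)$ and $\mathbb EB^\alpha$ are finite. Then the solution of $V\overset d=AV+B$, with $V$ independent of $(A,B)$, satisfies
$$x^\alpha\Pr(V>x)\to\frac{\mathbb E[(AV+B)^\alpha-(AV)^\alpha]}{\alpha\,\mathbb E(A^\alpha\ln A)}<\infty .$$
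Take $B=A$. ∎

The next lemma is a version, for the recursion started at zero, of a large deviation theorem of Buraczewski et al. (2013). The first-passage decomposition is in the spirit of Kesten et al. (1975). We give a direct proof of the form needed here.

**Lemma 6.** *(a) $\Pr(Z_n>z)\le Cnz^{-\alpha}$ for all $n\ge4$ and $z\ge n^5$.*

*(b) If $n\to\infty$, $z\ge n^5$ and $\ln z=o(n)$, then $\Pr(Z_n>z)\sim\dfrac{H^2}{\alpha m}\,nz^{-\alpha}$.*

**Proof.** Let $\Delta(u)=(1+u)^\alpha-u^\alpha$, an increasing function with $\mathbb E\Delta(V)=H$. Since $\mathbb E(U_{t+1}^\alpha\mid U_t)=(1+U_t)^\alpha$, the process $U_t^\alpha-\sum_{j<t}\Delta(U_j)$ is a martingale. Put $Q=z/n^2$ and $\tau=\min\{t:U_t>Q\}$. For $n'\le n$, optional stopping gives
$$\mathbb E(U_\tau^\alpha;\tau\le n')+\mathbb E(U_{n'}^\alpha;\tau>n')=\sum_{t=0}^{n'-1}\mathbb E(\Delta(U_t);\tau>t)\le nH. \tag{S.10}$$
In particular, $\Pr(\tau\le n)\le nHQ^{-\alpha}$.

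If $\tau>n$, then $Z_n\le z/n$. If $\tau\le n$, then
$$Z_n=\sum_{t<\tau}U_t+U_\tau(1+V'_{n-\tau})+Z'_{n-\tau}, \tag{S.11}$$
where primed variables are built from $A_{\tau+1},A_{\tau+2},\dots$ and are independent of the past. The first term is at most $z/n$. So is the third, unless the primed recursion also exceeds $Q$ within $n$ steps. Hence
$$\Pr(Z_n>z)\le\Pr\big(\tau\le n,\ U_\tau(1+V')>z(1-2/n)\big)+\Pr(\tau\le n)^2. \tag{S.12}$$
For $z\ge n^5$, the last term is at most $H^2n^{1-\alpha}\cdot nz^{-\alpha}$. Lemma 5 gives $\Pr(1+V>x)\le Cx^{-\alpha}$ for all $x>0$. With (S.10), this proves (a).

For (b), let $n'\sim n$. The variables $\Delta(U_t)$ are uniformly integrable, their means tend to $H$, and $\Pr(\tau\le n)\to0$. The second term on the left of (S.10) is at most $\mathbb E\min(V,Q)^\alpha=O(\ln z)=o(n)$. Therefore
$$\mathbb E(U_\tau^\alpha;\tau\le n')\sim nH. \tag{S.13}$$
Large overshoots are negligible, since Lemma 5 gives
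$$\mathbb E(U_\tau^\alpha;\tau\le n,\,U_\tau>nQ)\le(nQ)^{\alpha-\alpha'}\,n\,\mathbb EA^{\alpha'}\,\mathbb E[1+\min(V,Q)]^{\alpha'}=O(n^{1+\alpha-\alpha'})=o(n).$$

When $Q<U_\tau\le nQ$, the ratio $z/U_\tau$ lies in $[n,n^2]$, where Lemma 5 applies uniformly. So (S.12) and (S.13) give the upper bound in (b).

For the lower bound, take $r=\lceil\sqrt n\rceil$ and $n'=n-r$, and keep only the middle term of (S.11) on $\{\tau\le n'\}$. Since $\mathbb E(V-V_r)=\rho^{r+1}/(1-\rho)$,
$$\Pr(1+V_r>x)\ge\Pr(V>x)-C\rho^r=(1-o(1))\frac{H}{\alpha m}x^{-\alpha},$$
uniformly for $x\in[n,n^2]$. Averaging at $x=z/U_\tau$, and using (S.13) with the overshoot bound, completes the proof. ∎
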